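# A SHARP BUDGET LAW FOR FINITE-PRECISION SPARSE-ATTENTION INDEXERS ON RANDOM CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trainable sparse attention relies on a small indexer to keep about as many tokens as the dense model needs. We determine how close any training method can come to this goal in a planted random model. The teacher is one isotropic attention head of dimension $D$ over $n$ tokens, with signal strength $\kappa\log n$. The indexer has a fixed number of ReLU heads, keys of dimension $d\approx\alpha D$ with $b$-bit entries, and arbitrary per-token encoders. We assume that $b$ and $\log n$ are at most a small power of $d$. For $\kappa\alpha<1$, we prove that every such indexer needs $n^{1-\kappa\alpha-o(1)}$ tokens to recall any constant fraction of the attention mass. Keeping $d$ coordinates of the teacher attains this exponent and is exactly mass-calibrated. Neither nonlinear encoders nor extra precision improve the exponent, even when the indexer's cache could hold the whole key. The proof rests on a regularity theorem: after $o(d)$ bits of communication, a slightly smoothed inner product of independent finite-precision vectors behaves like a Gaussian.

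## 1 INTRODUCTION

Long-context language models increasingly let a learned indexer decide which tokens each query reads. DeepSeek Sparse Attention (DSA) scores tokens with ReLU heads over a short shared key and keeps a fixed number of them (DeepSeek-AI, 2025). Top-$p$ methods instead keep enough tokens to reach a target mass (Lin et al., 2025; Zhou et al., 2026).

CaliTopP (Anonymous, 2027) reports that a KL-distilled indexer selects more tokens than its teacher needs, and that the excess grows with context length. It proposes a loss that pulls the selected count toward $n^*$, the length of the shortest prefix of the indexer's ranking that covers teacher mass $p$. But $n^*$ itself depends on the indexer. This leaves a more basic question open: **how small can $n^*$ be made, over all encoders and all training objectives, and does calibration have to compete with ranking for capacity?**

For a linear key projection the answer is easy, because the indexer sees only $d$ directions of the key. Joint training, however, lets the backbone supply nonlinear features. A lower bound then faces three obstacles. ❶ An encoder can pack many teacher coordinates into one number, so the indexer's key may lose no information at all. ❷ Top-$p$ selection tolerates a constant fraction of misses, so arguments that find a few bad query–key pairs do not apply. ❸ Low rank controls means and variances, while the budget depends on a tail probability that is polynomially small in $n$.

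We overcome these obstacles for random contexts. Our contributions are:

- We find the exact budget exponent for finite-precision indexers with a fixed number of heads, when the dimension is a sufficiently large power of $\log n$ and of the precision (Theorem 1).
- In the same regime, we show that one calibrated linear indexer is optimal to leading order for both the budget exponent and the KL loss (Corollary 1).
- We prove a Gaussian regularity theorem for inner products (Lemma 4 and Proposition 1). It gives the optimal exponent for detecting correlation from the signs of boundedly many inner products (Theorem 2).

## 2 Related Work

### 2.1 Sparse Attention

RTPurbo (Zhou et al., 2026) applies top-$p$ to a 16-dimensional dot-product indexer. CaliTopP uses the DSA scorer. Its theoretical result is a one-parameter family whose KL optimum over-selects, although another member of the family does not. Our lower bound applies to every member of the class, so changing the loss cannot avoid it.

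### 2.2 Lower Bounds on Dimension

Results on testing under communication constraints (Ahlswede & Csiszár, 1986; Hadar et al., 2019) limit an indexer by the number of bits in its key. With $B$ bits per coordinate, the resulting bound on the saving in the exponent is $2B\log2$ times ours, about eleven times for $B=8$. Counting bits gives no separation from the teacher once the whole key fits.

Larsen & Nelson (2017) and Alon & Klartag (2017) bound the dimension needed to preserve numerical values, which an indexer need not do. Hatami et al. (2023) and Frick et al. (2026) bound the dimension needed to preserve the signs of well-separated inner products. Their bounds allow unlimited precision, but no errors.

### 2.3 Sources of the Technique

Our decomposition combines the minimum covariance determinant (Rousseeuw, 1985) with density-restoring partitions (Göös et al., 2017). Related volume potentials appear in Dunagan & Vempala (2004) and Eldan (2020). Lovett (2016) used Gaussian rounding to find large structured rectangles in low-rank Boolean matrices, and we use the Hubbard–Stratonovich identity in a similar role. Lemma 1 is due to Hadar et al. (2019).

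## 3 Why Narrow Indexers Must Over-Select

**The Teacher.** Draw a query $q$ uniformly from $\{\pm1\}^D$ and a position $\iota$ uniformly from $[n]$. Each coordinate of $k_\iota$ independently agrees with $q$ with probability $(1+\rho)/2$. The other keys are independent and uniform. The teacher is the softmax head

$$a_i\propto\exp(\beta\langle q,k_i\rangle),\qquad \beta=\operatorname{artanh}\rho .$$

By Bayes' rule, $a_i=\Pr(\iota=i\mid q,k_1,\dots,k_n)$. We write $N_p(a)$ for the smallest number of tokens holding mass $p$.

**The Indexers.** An indexer scores token $i$ by

$$s(q,k_i)=\sum_{h=1}^H u_h(q)\operatorname{ReLU}\langle\varphi_h(q),\psi(k_i)\rangle. \tag{1}$$

Here $\varphi_h,\psi:\{\pm1\}^D\to\mathbb Z^d$ and $u_h:\{\pm1\}^D\to\mathbb Z$ are arbitrary functions whose entries have absolute value at most $2^b$. After rescaling, this covers vectors stored in any fixed-point or floating-point format, with Eq. 1 evaluated exactly. A dot product is a difference of two heads. The proxy $\tilde a$ is the softmax of the scores at any temperature, and ties are broken by position.

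**Theorem 1** (Budget law). *Fix $H\ge2$, $\kappa>0$, $\alpha\in(0,1]$, $p\in(0,1)$ and $\gamma>0$. Let $n\to\infty$ with*

$$\tfrac12\rho^2D=(\kappa+o(1))\log n,\qquad d/D\to\alpha,\qquad d\le D,\qquad \max\{b,\log n\}\le d^{1/2000}.$$

*(i) For every indexer, the $\lfloor n^{1-\kappa\alpha-\gamma}\rfloor$ highest-ranked tokens hold expected teacher mass $o(1)$.*

*(ii) Let $\tilde a$ be the teacher's softmax computed from the first $d$ coordinates only. Given those coordinates, every token set $I$ has expected teacher mass exactly $\tilde a(I)$. With probability $1-o(1)$, both $N_p(\tilde a)$ and this indexer's $n^*$ are at most $n^{(1-\kappa\alpha)_++\gamma}$.*

Part (i) applies to every rule that keeps a prefix of the ranking, including top-$k$, top-$p$, and an oracle that knows the teacher.

**Corollary 1** (Over-selection and KL). *Under the same assumptions, put $g=(1-\kappa\alpha)_+-(1-\kappa)_+$. Every indexer satisfies*

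$$n^*/N_p(a)\ge n^{g-o(1)}\ \text{ with probability }1-o(1),\qquad \mathbb E\,\mathrm{KL}(a\|\tilde a)\ge(g-o(1))\log n .$$

*The indexer of Theorem 1(ii) attains both bounds.*

For example, take $\kappa=2$ and $d=D/4$. The teacher needs $n^{o(1)}$ tokens, while every indexer needs $n^{1/2-o(1)}$. Yet four bits per indexer coordinate would store the whole key.

**Ranking and Calibration.** In this model, calibration costs nothing in the exponent, and all unavoidable polynomial over-selection comes from ranking. This is compatible with the constant-factor savings that CaliTopP measures on trained models, whose attention need not be isotropic.

**Why the Number of Heads Is Restricted.** Split the key into blocks of $t$ signs, store each block as one integer, and append a constant coordinate. A block's contribution to $\langle q,k\rangle$ is a function on $2^t$ integers, which $2^t$ ReLU heads interpolate exactly. So dimension $D/t+1$ with $2^tD/t$ heads reproduces the teacher. Some bound on $H$ is therefore necessary.

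## 4 Gaussian Regularity

Theorem 1 reduces to a statement about one query and one key. Let $P$ be the law of $(q,k_\iota)$, and let $Q$ be the law of an independent uniform pair.

**Theorem 2** (Testing with inner products). *Fix $m$. Let $x_1(q),\dots,x_m(q),y(k)\in\mathbb Z^d$ have entries bounded by $2^b$, with $s_h=\langle x_h,y\rangle$ never zero. Let $T$ be an event determined by the signs of $s_1,\dots,s_m$. Suppose that $K=\rho^2d\to\infty$ and $\max\{K,b\}\le d^{1/1600}$. If $P(T)$ is bounded away from zero, then for any $D$,*

$$Q(T)\ge \exp\big(-(1+o(1))K/2\big).$$

The proof imagines that Alice holds $q$ and Bob holds $k$. It has three steps.

**Regularizing.** The parties exchange $o(1/\rho^2)$ bits, too few to distinguish $P$ from $Q$. Afterwards, no moderately large subset of either party's vectors has a much smaller covariance determinant, and no single direction dominates the scores. Let $z\in\mathbb R^m$ be the score vector, standardized under $Q$ given the messages.

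**Lower-Bounding the Null.** Under $Q$, every ball of fixed radius around a point $v$ with $|v|=O(\sqrt K)$ has probability at least $e^{-|v|^2/2-o(K)}$. The reason is that exponential tilts split into large product pieces, and the variance cannot collapse on any of them.

**Locating the Signal.** Under $P$, with high probability $|z|\le(1+o(1))\sqrt K$. Otherwise a noisy copy of Bob's vector would reveal the correlation with too little communication. Also, $z$ rarely lies very near a decision boundary. So $T$ must contain one of the balls above.

Appendix A gives the full proofs.

## 5 Conclusion

On random contexts, in the regime of Theorem 1, key dimension determines the best budget exponent. The result is asymptotic. We have not optimized the exponent $1/2000$, and the theorem gives no numerical guarantee at current model sizes. We do not settle unlimited precision, a growing number of heads, anisotropic teachers, or encoders that read other tokens.

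## A PROOFS

Logarithms are natural. Constants in $\lesssim$ and $O(\cdot)$ may depend on $m$ and on constants in the hypotheses. Asymptotic statements concern arbitrary sequences with $d\to\infty$, so they hold uniformly over the objects satisfying those hypotheses. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### A.1 SHORT CONVERSATIONS DO NOT REVEAL CORRELATION

In a protocol, Alice and Bob exchange a bounded number of messages, using private randomness. The transcript is $\Pi$. We include a proof of the next lemma because we need its information-cost form.

**Lemma 1** (Hadar et al., 2019). *Every protocol satisfies $\mathrm{KL}(P_\Pi\|Q_\Pi)\le\rho^2I_P(\Pi;q,k)$. A single message $U$ from Alice satisfies $I_P(U;k)\le\rho^2I_P(U;q)$.*

*Proof.* Under $P$, put $S=I(\Pi;q,k)$ and $S'=I(\Pi;q\mid k)+I(\Pi;k\mid q)$. By the chain rule, $S$ sums the information that each message carries about its sender's input, given earlier messages. Likewise, $S-S'$ sums the information about the receiver's input. We claim that $S-S'\le\rho^2S$, which includes the second statement.

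First let $D=1$. Given earlier messages, the inputs have law proportional to $f(q)g(k)(1+\rho qk)$. Let $A$ and $B$ be the products of the diagonal and off-diagonal entries of this $2\times2$ table. By Cauchy–Schwarz, its correlation coefficient $r$ satisfies

$$|r|\le|A-B|/(\sqrt A+\sqrt B)^2=\rho.$$

Varying $f$ changes $t=\Pr(q=1)$ but not the channel to $k$. The entropy difference $\mathrm H(k)-\rho^2\mathrm H(q)$ has second derivative $(\rho^2-r^2)/(t(1-t))\ge0$ in $t$. Jensen's inequality gives the claim for each of Alice's messages, and Bob's are symmetric.

For $D>1$, split the coordinates into two blocks. Given $q_2$, the transcript is a protocol on $(q_1,k_1)$. Given $k_1$, it is a protocol on $(q_2,k_2)$. Moreover, $q_1$ and $k_2$ are independent given $(q_2,k_1)$, with or without $\Pi$. The chain rule therefore gives, for these two protocols,

$$S_1'+S_2'=S',\qquad S_1+S_2-S=I(\Pi;q_2\mid k_1)-I(\Pi;q_2)\ge0.$$

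So $S'\ge(1-\rho^2)S$ by induction.

Finally, the transcript density factors into a function of $q$ and a function of $k$. Expanding the logarithms yields

$$S-S'=\mathrm{KL}(P_{\Pi,q}\|Q_{\Pi,q})+\mathrm{KL}(P_{\Pi,k}\|Q_{\Pi,k})-\mathrm{KL}(P_\Pi\|Q_\Pi).$$

This is at least $\mathrm{KL}(P_\Pi\|Q_\Pi)$ by data processing. □

### A.2 STABLE MEASURES AND REGULAR RECTANGLES

In A.2–A.4, the laws of $x$ and $y$ have compact support and bounded densities. A probability measure $\bar\mu$ has *cost* $\ell$ in $\mu$ if $\bar\mu\le e^\ell\mu$. Write $C(\mu)$ for the covariance. Since Gaussians maximize entropy, a density at most $e^t$ on $\mathbb R^N$ satisfies

$$\log\det C\ge-2t-N\log(2\pi e). \tag{2}$$

Call $\mu$ *$M$-stable* if, for all $\ell\ge0$, every $\bar\mu$ of cost $\ell$ satisfies

$$\log\det C(\bar\mu)\ge\log\det C(\mu)-M\ell .$$

This property is invariant under invertible affine maps.

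**Lemma 2** (Stable measures). *Let $x\sim\mu$ on $\mathbb R^N$ be $M$-stable with $M\ge1$, mean zero and covariance $I$.*

*(i) $|x|^2\le N+M$ almost surely.*

*(ii) If $\bar\mu$ has cost $\ell$, mean $\bar x$ and covariance eigenvalues $c_j$, then*

$$|\bar x|^2+\sum_j(c_j-1-\log c_j)\le M(\ell+1),\qquad \sum_j\log c_j\le M.$$

*(iii) For $t\ge1$, unit $w$, and symmetric $B$ with $\|B\|_F\le1$,*

$$\|\langle w,x\rangle\|_{L^t}\lesssim\sqrt{Mt},\qquad\|x^\top Bx-\operatorname{Tr}B\|_{L^t}\lesssim Mt.$$

*Proof.* **(i)** Let $\mu_E$ be $\mu$ conditioned on an event $E$. Apply stability to $(\mu-\epsilon\mu_E)/(1-\epsilon)$, and use $\log\det C\le\operatorname{Tr}C-N$. This gives

$$M\log(1-\epsilon)\le\frac{\epsilon}{1-\epsilon}\big(N-\mathbb E[|x|^2\mid E]\big).$$

Let $\epsilon\to0$. The claim follows because $E$ is arbitrary.

**(ii)** By (i), $|\bar x|^2+\sum c_j\le N+M$. Combine this with $\sum\log c_j\ge-M\ell$ for the first bound, and with $\log c\le c-1$ for the second.

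**(iii)** Condition on a one-sided tail event of probability $e^{-\ell}$. We have $|c-1|\lesssim\sqrt u+u$ for $u=c-1-\log c$. So (ii) bounds the absolute conditional means of the two variables by $\sqrt{M(\ell+1)}$ and $O(M(\ell+1))$. These bound the tail thresholds, and integration gives the moments. □

A *rectangle* is a product law $R=\mu\otimes\mu'$ of $x=(x_1,\dots,x_m)\in\mathbb R^{md}$ and $y\in\mathbb R^d$. A *subrectangle* is a rectangle of finite cost in $R$. The least costs of its two factors add up to its least cost. Put

$$L(R)=\log\det C(\mu)+\log\det C(\mu'),$$

and let $V(R)$ be the covariance of $s=(\langle x_h,y\rangle)_{h\le m}$.

Let $\tilde x,\tilde y$ be the centered and whitened vectors, and put $\hat x=(1,\tilde x)$ and $\hat y=(1,\tilde y)$. Every standardized linear combination of the scores has the form

$$\zeta=\hat x^\top\hat A\hat y=\langle f,\tilde x\rangle+\langle f',\tilde y\rangle+\tilde x^\top A\tilde y,\qquad\|\hat A\|_F=1. \tag{3}$$

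Call $R$ *$(M,r)$-regular* if both factors are $M$-stable and $\|\hat A\|^2\le1/r$ for every such combination. In that case $|f|^2$, $|f'|^2$, $\|A\|^2$ and $\|AA^\top\|_F^2$ are all at most $1/r$.

**Lemma 3** (Moments). *On an $(M,r)$-regular rectangle, $\|\zeta\|_{L^t}\lesssim Mt$ and $|\mathbb E\zeta^3|\lesssim M^{5/2}/\sqrt r$.*

*Proof.* For the first bound, apply Lemma 2(iii) to $\tilde x$ with $\tilde y$ fixed, and then to $|A\tilde y|^2$.

The linear terms have $L^3$ norm $O(\sqrt{M/r})$, so removing them changes the third moment by $O(M^{5/2}/\sqrt r)$. In singular bases the remaining term is $\sum\sigma_i\tilde x_i\tilde y_i$. Put $\Theta_{ijk}=\mathbb E\tilde x_i\tilde x_j\tilde x_k$, and define $\Theta'$ likewise. Lemma 2(iii) gives

$$\|\Theta_i\|_F=\sup_{\|B\|_F\le1}\mathbb E[\tilde x_i(\tilde x^\top B\tilde x-\operatorname{Tr}B)]\lesssim M.$$

By symmetry and the AM–GM inequality,

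$$\Big|\sum_{ijk}\sigma_i\sigma_j\sigma_k\Theta_{ijk}\Theta'_{ijk}\Big|\le\sum_i\sigma_i^3\|\Theta_i\|_F\|\Theta_i'\|_F\lesssim M^2/\sqrt r.\qquad\square$$

**Lemma 4** (Regularization). *Let $4\le M\le d$, $1\le r\le d$ and $N\in\mathbb N$. Suppose that $L\le h$ on all subrectangles of $R$. There is a protocol with $O(N+1)$ messages and the following properties. For $(x,y)\sim R$, let $\pi$ be the probability of the realized transcript, and let $R'$ be the conditional rectangle.*

*(i) Both factors of $R'$ are $M$-stable.*

*(ii) $R'$ has cost $\log(1/\pi)\le\xi+(h-L(R'))/M$, where $\xi\ge0$ and $\mathbb E\xi\lesssim(N+1)\log d$.*

*(iii) $\mathbb E[\det V(R')^{1/m};\ R'\text{ not }(M,r)\text{-regular}]\le e^{-N/(16mr)}\det V(R)^{1/m}$.*

*Proof.* **Stabilizing one factor.** We remove pieces from $\mu$ greedily. Suppose the remainder has mass $t_i$. Among its submeasures $\pi_i\mu_i$, with $\mu_i$ a probability measure, choose one maximizing

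$$M\log\pi_i-\log\det C(\mu_i).$$

By Eq. 2, this objective is at most $(M-2)\log\pi_i$ plus a constant depending on $\mu$. Weak-* compactness of bounded densities therefore gives a maximizer. It is $M$-stable, since $\pi_ie^{-\ell}\bar\mu$ is a competitor whenever $\bar\mu$ has cost $\ell$ in $\mu_i$.

Let $h_\mu$ be the supremum of $\log\det C$ over measures of finite cost in $\mu$. Comparison with the whole remainder gives

$$\log(1/\pi_i)\le\log(1/t_i)+(h_\mu-\log\det C(\mu_i))/M. \tag{4}$$

Together with Eq. 2, this keeps $\pi_i$ bounded below while $t_i$ is, so the pieces exhaust $\mu$. Also, $\sum\pi_i\log(1/t_i)\le\int_0^1\log(1/t)\,dt=1$. The owner of the vector announces a piece, choosing $i$ with probability $\pi_i\,d\mu_i/d\mu$.

**The protocol.** Both parties stabilize. They then repeat the following step up to $N$ times, stopping when the rectangle is regular.

Choose $\zeta$ with $\|\hat A\|^2>1/r$. Its top singular vectors give functions $F(x)$ and $G(y)$ of unit $L^2$ norm with $\mathbb E[\zeta FG]>r^{-1/2}$. Both are $O(\sqrt d)$ by Lemma 2(i). The parties announce roundings $\bar F,\bar G$ to multiples of $1/(6d)$, which have entropy $O(\log d)$. Then both stabilize again.

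**Cost.** In each stabilization after the first, Lemma 2(ii) bounds $h_\mu$ by $M$ plus the log determinant of the preceding stable factor. The bounds in Eq. 4 therefore telescope. The remaining terms have expectation $O(\log d)$ per step, which proves (ii).

**Progress.** We have $\mathbb E[\zeta\bar F\bar G]\ge r^{-1/2}/2$ and $\|\bar F\bar G\|_{L^2}\le2$. Each step thus lowers the expected conditional variance of $\zeta$ by at least $1/(16r)$. By total variance and concavity of $\det^{1/m}$, it multiplies the expectation of $\det V^{1/m}$ by at most $e^{-1/(16mr)}$. This proves (iii). □

When $R$ depends on a random parameter, we choose the maximizers measurably, as the measurable maximum theorem permits.

### A.3 TILTING A REGULAR RECTANGLE

Fix $0<c\le1/100$, put $M=d^c$, and let $R^\circ$ be $(M,d/M)$-regular. Let $z$ be the score vector, standardized to mean zero and covariance $I$ under $R^\circ$. In A.3 and A.4, costs are relative to $R^\circ$, and $\Phi(R)$ and $V(R)$ denote the mean and covariance of $z$. Lemma 2(i) gives $|z|\lesssim d$.

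To *regularize with $(M',r')$* a subrectangle means to apply Lemma 4 with $N$ a large constant multiple of $r'\log d$. Then $\mathbb E\xi\lesssim r'\log^2d$, and

$$\Pr\big(R'\text{ not regular},\ V(R')\succeq I/2\big)\le1/d. \tag{5}$$

**Lemma 5** (Variance floor). *Let $R$ have cost $\ell$.*

*(i) $V(R)\succeq\big(1-O(M\sqrt{(\ell+1)/d})\big)I$.*

*(ii) Regularizing $R$ with $M'\ge2M$ gives cost at most $2(\ell+\xi+1)$.*

*Proof.* **(i)** Use Eq. 3 for $R^\circ$. Let $C,C'$ be the covariances of $\tilde x,\tilde y$ under $R$, and put $E=(I-C)_+$ and $E'=(I-C')_+$. Lemma 2(ii) gives $\|E\|_F^2,\|E'\|_F^2\le2M(\ell+1)$. Keeping only the doubly centered part of $\zeta$,

$$\operatorname{Var}_R\zeta\ge\operatorname{Tr}(A^\top CAC')\ge\|A\|_F^2-\operatorname{Tr}(AA^\top E)-\operatorname{Tr}(A^\top AE').$$

Now use $\|A\|_F^2\ge1-2M/d$ and $\|AA^\top\|_F^2\le M/d$.

**(ii)** We may take $h=L(R^\circ)+2M$. The new cost $\ell'=\ell+\log(1/\pi)$ satisfies $L(R')\ge L(R^\circ)-M\ell'$ by stability. Hence $\ell'\le\ell+\xi+1+\ell'/2$. □

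**Lemma 6** (Tilting). *Let $R$ have cost $O(d^{0.9})$ and $V(R)\preceq(1+\delta)I$, where $\delta\ge1/M$. Let $v\in\mathbb R^m$ satisfy $(1+|v|^2)\delta\to0$. There are a random subrectangle $R_*$ and a random weight $W>0$ such that*

$$e^{\langle v,z-\Phi(R)\rangle}R=\mathbb E[WR_*]. \tag{6}$$

*With probability $1-o(1)$, the rectangle $R_*$ has cost $O(d^{0.9})$ and*

$$\Phi(R_*)=\Phi(R)+v+o(1),\qquad V(R_*)=I+o(1),\qquad W\ge e^{|v|^2/2-o(1)}. \tag{7}$$

*Proof.* **Construction.** Put $J=\lceil M^6\rceil$. The singular value decomposition in Eq. 3 gives

$$\langle v,z\rangle/J=\langle X(x),Y(y)\rangle,\qquad X,Y\in\mathbb R^{d+1},\qquad |X|,|Y|\lesssim(Md)^{1/4}.$$

Regularize $R$ with $(2M,M^8)$ to obtain $R_0$. Given $R_i$, draw $(x,y)$ from its tilt by $e^{\langle X,Y\rangle}$, and reveal $g=X+Y+\mathcal N(0,I)$. The cross term cancels, so the conditional law is proportional to

$$e^{\langle g,X\rangle-|X|^2/2}\,e^{\langle g,Y\rangle-|Y|^2/2}\,R_i .$$

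This is a rectangle. Its cost $\eta_i$ in $R_i$ is at most the oscillation of the exponent, so $\mathbb E\eta_i\lesssim\sqrt d\,(Md)^{1/4}$. Regularize it with $(2M,M^8)$ to obtain $R_{i+1}$.

Put $Z_i=\int e^{\langle v,z-\Phi(R)\rangle/J}dR_i$. Then $e^{\langle v,z-\Phi(R)\rangle/J}R_i=Z_i\,\mathbb E[R_{i+1}\mid R_i]$. Iterating gives Eq. 6 with $R_*=R_J$ and $W=\prod_{i<J}Z_i$.

**Cost.** In the step from $R_i$ we may take $h=L(R_i)+4M$. So the accumulated cost $\ell_j$ satisfies

$$\ell_j\le O(d^{0.9})+\Xi+\frac{L(R^\circ)-L(R_j)}{2M},$$

where $\Xi$ sums all the $\eta_i$, all the $\xi_i$, and $2$ per step. The last term is at most $\ell_j/2$ by stability of $R^\circ$. Also $\mathbb E\Xi\lesssim d^{0.82}$.

The event $G=\{\Xi\le d^{0.9}\}$ therefore has probability $1-O(1/M)$. On $G$, every $R_j$ has cost $O(d^{0.9})$. Writing $V_j=V(R_j)$ and $\Phi_j=\Phi(R_j)$, Lemma 5(i) gives

$$V_j\succeq(1-O(1/M))I\quad\text{on }G. \tag{8}$$

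**One step.** Let $\tau$ be the first $i$ such that $R_i$ is not regular or $\|V_i\|>2$. Suppose that $i<\tau$, and consider the cumulant generating function of $z$ under $R_i$. By Lemma 3 and polarization, its third derivatives at zero are $O(M^{-3/2})$. Its fourth derivatives are $O(M^4)$ on a ball of radius $\Omega(1/M)$. Since $|v|\le\sqrt M$ for large $d$, the tilted law has

$$\text{mean }\ \Phi_i+V_iv/J+O(1/(MJ)),\qquad\text{covariance }\ V_i+O(1/(MJ)). \tag{9}$$

**All steps.** Let $\Delta_j$ be the martingale with $\Delta_0=\Phi_0-\Phi(R)$ and increments $\Phi_{i+1}-\mathbb E[\Phi_{i+1}\mid R_i]$. Total variance and Eq. 9 give, for each $j\le J$,

$$\mathbb E\operatorname{Tr}V_{j\wedge\tau}+\mathbb E|\Delta_{j\wedge\tau}|^2\le m+O(\delta).$$

Comparing with Eq. 8 yields

$$\mathbb E|\Delta_{j\wedge\tau}|^2+\mathbb E\big[\|V_{j\wedge\tau}-I\|;G\big]\lesssim\delta .$$

Together with Eq. 5, this gives $\Pr(\tau\le J)\lesssim\delta$. Doob's inequality and Eq. 9 then give

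$$\mathbb E\Big[\max_{j\le J}|\Phi_j-\Phi(R)-jv/J|;\ G,\ \tau>J\Big]\lesssim\sqrt\delta+|v|\delta=o\Big(\frac1{1+|v|}\Big).$$

This proves the claims about the mean and covariance. Finally, Jensen's inequality gives

$$\log W\ge\frac1J\sum_{i<J}\langle v,\Phi_i-\Phi(R)\rangle,$$

and the right side is $|v|^2/2+o(1)$ with probability $1-o(1)$. □

### A.4 REGULAR RECTANGLES ARE GAUSSIAN

**Proposition 1.** *Let $R^\circ$ be as in A.3, and fix $\epsilon>0$.*

*(i) If $R$ has cost $O(d^{0.9})$ and $V(R)\to I$, then $z-\Phi(R)$ converges in law to $\mathcal N(0,I)$ under $R$.*

*(ii) If $|v|^2=o(M)$, then $R^\circ(|z-v|\le\epsilon)\ge c_\epsilon e^{-|v|^2/2-\epsilon|v|}$ for large $d$, where $c_\epsilon>0$.*

*(iii) If $c\le1/400$ and $R$ has cost at most $d^{0.9}$, then $z$ lies within $\epsilon$ of any given affine hyperplane with $R$-probability $O(\epsilon)+o(1)$.*

*Proof.* **(i)** Fix $v$ and apply Lemma 6. Let $G$ be the event on which its conclusions hold. For a suitable $o(1)$ term,

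$$R\ge R^-:=(1-o(1))\,e^{|v|^2/2-\langle v,z-\Phi(R)\rangle}\,\mathbb E[R_*;G].$$

On $G$, we can apply Lemma 6 again, to $R_*$ and $-v$. Taking total masses in Eq. 6 gives

$$\int e^{-\langle v,z-\Phi(R_*)\rangle}dR_*\ge e^{|v|^2/2}-o(1).$$

Since $\Phi(R_*)-\Phi(R)=v+o(1)$, the measure $R^-$ has mass $1-o(1)$. Hence $R-R^-$ has mass $o(1)$.

The laws of $z-\Phi(R)$ under $R$ and under $\mathbb E[R_*\mid G]$ are tight. Any subsequential limits $\nu,\nu_*$ satisfy $d\nu(u)=e^{|v|^2/2-\langle v,u\rangle}d\nu_*(u)$. So $\int e^{\langle v,u\rangle}d\nu=e^{|v|^2/2}$. This holds for every $v$ and every limit $\nu$, which is therefore standard Gaussian.

**(ii)** Apply Lemma 6 to $R^\circ$ with $\delta=1/M$. Eq. 6 gives

$$R^\circ(|z-v|\le\epsilon)\ge e^{-|v|^2-\epsilon|v|}\,\mathbb E\big[WR_*(|z-v|\le\epsilon)\big].$$

Now use Eq. 7, and apply (i) to $R_*$.

**(iii)** Regularize $R$ with $(M^4,d/M^4)$. By Lemma 5(ii) and Markov's inequality, the result has cost at most $d/M^3$ with probability $1-o(1)$. By Lemma 5(i) and Eq. 5, it is then regular with covariance at least $I/2$, again with probability $1-o(1)$. Apply (i) with this rectangle as $R^\circ$ and with exponent $4c$. A Gaussian with covariance at least $I/2$ gives the slab probability $O(\epsilon)$. Average over the rectangles. □

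### A.5 HOW FAR CORRELATION CAN MOVE A SCORE

**Lemma 7.** *Let $K=\rho^2d\to\infty$ and $\rho\to0$. Consider a protocol with $e^{o(1/\rho^2)}$ transcripts, after which Alice holds a unit vector $w\in\mathbb R^d$ and Bob holds $\tilde y\in\mathbb R^d$. Suppose that $|\tilde y|^2\le(1+o(1))d$ always, and that $\mathbb E_Q\langle w,\tilde y\rangle^2\le1$. Then, for fixed $\epsilon>0$,*

$$P\big(\langle w,\tilde y\rangle\ge(1+4\epsilon)\sqrt K\big)\to0.$$

*Proof.* Put $Z=\langle w,\tilde y\rangle/\sqrt K$. Suppose that $P(Z\ge1+4\epsilon)\ge p_0>0$ along a subsequence.

A *probe of strength $\Lambda$* is the message $U=\Lambda\tilde y/\sqrt K+\mathcal N(0,I)$ from Bob. Comparison with pure noise shows that it adds at most $(1+o(1))\Lambda^2/(2\rho^2)$ to $I_P(\Pi;q,k)$. From it, Alice computes $\langle w,U\rangle=\Lambda Z+\mathcal N(0,1)$.

Fix constants $\Lambda_1,\Lambda_2$, and extend the protocol as follows.

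1. Bob sends a probe of strength $\Lambda_1$. Alice announces whether her value exceeds $(1+3\epsilon)\Lambda_1$. Call this event $E_1$.
2. Only on $E_1$, Bob sends a probe of strength $\Lambda_2$. Alice announces whether her new value exceeds $(1+\epsilon)\Lambda_2$. Call this event $E_2$.

Put $\theta=P(E_1)\ge p_0/2$ and $\delta_i=\Pr(\mathcal N(0,1)>\epsilon\Lambda_i)$. Since $P(E_1,\,Z<1+2\epsilon)\le\delta_1$, we have $P(E_2)\ge(\theta-\delta_1)(1-\delta_2)$. Under $Q$, $Z\to0$ in probability, so $Q(E_2)\le e^{-(1+\epsilon)^2\Lambda_2^2/2}$ for large $d$. Lemma 1 and data processing give

$$(\theta-\delta_1)(1-\delta_2)(1+\epsilon)^2\frac{\Lambda_2^2}2-\log2\le\frac{\Lambda_1^2+\theta\Lambda_2^2}2+o(1).$$

Choose $\Lambda_1$ so that $(1-2\delta_1/p_0)(1+\epsilon)^2>1$. A sufficiently large $\Lambda_2$ then gives a contradiction. □

### A.6 PROOF OF THEOREM 2

Assume that $P(T)\ge p_0>0$. Put $M=d^{1/400}$ and $\Gamma=b+\log d$, so that $K,\Gamma\lesssim M^{1/4}$.

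**Smoothing.** Each party adds private uniform noise from $[0,2^{-b}/(4d)]$ to every coordinate. Each score changes by less than one, so $T$ is unchanged. The law of $(x,y)$ under $Q$ is now a rectangle.

The densities of $x$, of $y$, and of $\sum\theta_hx_h$ for any unit $\theta$ are at most $e^{O(\Gamma d)}$. By Eq. 2 and $\operatorname{Tr}(CC')\ge d(\det C\det C')^{1/d}$, every subrectangle of cost $\ell$ satisfies

$$-O(\Gamma d)-2\ell\le L\le O(\Gamma d),\qquad e^{-O(\Gamma)-2\ell/d}I\preceq V\preceq e^{O(\Gamma)}I. \tag{10}$$

**Regularizing.** Apply Lemma 4 with $r=d/M$ and with $N$ a large constant multiple of $r\Gamma$. Part (ii) and Eq. 10 give $\mathbb E_Q\log(1/\pi)\lesssim\Gamma d\log d/M$. Together with part (iii), this shows that with $Q$-probability $1-o(1)$ the final rectangle is regular and $\pi\ge e^{-d/\sqrt M}$.

Replace by a stop symbol any message that would bring the transcript's $Q$-probability below $e^{-d/\sqrt M}$. Rectangles of unstopped transcripts are unchanged, and there are now at most $e^{2d/\sqrt M}$ transcripts. Since $\rho^2d/\sqrt M\to0$, Lemma 1 and Pinsker's inequality show that $P_\Pi$ and $Q_\Pi$ are $o(1)$ apart in total variation. The same holds for the laws of $(\Pi,x)$ and of $(\Pi,y)$, because either party can announce an event with one more bit.

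Call a transcript *regular* if it is unstopped and its rectangle $R_\Pi=Q(\cdot\mid\Pi)$ is regular. This has probability $1-o(1)$ under both laws. For regular transcripts, let $z$ be the score vector standardized under $R_\Pi$. Fix a small $\epsilon>0$.

**The signal is not too far out.** Expand a fixed unit projection of $z$ as in Eq. 3. Under $Q$, the two linear terms tend to zero in probability, and $|A^\top\tilde x|\to1$ in probability by Lemma 2(iii). Each statement involves only one party's vector, so it also holds under $P$.

Apply Lemma 7 with $w$ the direction of $A^\top\tilde x$, setting $\tilde y=0$ on irregular transcripts. The hypothesis $|\tilde y|^2\le d+M$ is Lemma 2(i). A finite net of directions in $\mathbb R^m$ then gives

$$P\big(|z|\le(1+5\epsilon)\sqrt K\big)\to1. \tag{11}$$

**The signal avoids the boundaries.** Generate $P$ by drawing a uniform $\omega\in\{\pm1\}^D$ and taking $q,k$ to be conditionally independent $\sqrt\rho$-correlated copies of it. Given $(\omega,\Pi)$, the law $R_{\omega,\Pi}$ of $(x,y)$ is a rectangle. The chain rule and the one-message case of Lemma 1 give

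$$\mathbb E_P\,\mathrm{KL}(R_{\omega,\Pi}\|R_\Pi)\le I(x;\omega)+I(y;\omega)\le\rho\big(I(x;q)+I(y;k)\big)\lesssim\rho\Gamma d\lesssim d^{0.6}.$$

With probability $1-o(1)$, this divergence is at most $d^{0.7}$. In that case each factor puts mass $o(1)$ on the set where its relative density exceeds $e^{d^{0.8}}$. Removing these sets leaves a subrectangle of cost at most $d^{0.9}$. Proposition 1(iii) now gives

$$P\big(z\text{ is within }\epsilon\text{ of some hyperplane }\{s_h=0\}\big)\le O(\epsilon)+o(1). \tag{12}$$

**Conclusion.** Call a regular transcript *useful* if, in its $z$-coordinates, $T$ contains a ball of radius $\epsilon$ whose center has norm at most $(1+5\epsilon)\sqrt K$. For small $\epsilon$, Eqs. 11 and 12 show that useful transcripts have $P$-probability at least $p_0/2$. They therefore have $Q$-probability at least $p_0/3$ for large $d$. Since $K=o(M)$, Proposition 1(ii) gives

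$$Q(T)\ge\tfrac13p_0c_\epsilon\exp\big(-(1+5\epsilon)^2K/2-O(\sqrt K)\big).$$

As $\epsilon$ is arbitrarily small, the theorem follows. □

### A.7 PROOFS OF THEOREM 1 AND COROLLARY 1

Because $a$ is the posterior of $\iota$, the expected teacher mass of the top $B$ tokens equals $\Pr(\operatorname{rank}(\iota)\le B)$.

**Theorem 1(i).** We may assume that $\kappa\alpha+\gamma\le1$, since otherwise no token is kept. Put $\delta=n^{-\kappa\alpha-\gamma/2}$. Let $t(q)$ be the least integer such that a uniform key has score at least $t(q)$ with probability at most $\delta$. The event $T=\{s(q,k)\ge t(q)\}$ satisfies $Q(T)\le\delta$.

This event is determined by the signs of the inner products of $(\psi(k),1)$ with the vectors

$$(2\varphi_h,-1)\quad(h\le H),\qquad\Big(2\sum_{h\in S}u_h\varphi_h,\ 1-2t\Big)\quad(S\subseteq[H]).$$

These inner products are odd integers, and the entries have $O(b+\log d)$ bits. Also, $\rho^2(d+1)/2=(\kappa\alpha+o(1))\log n$. Theorem 2, applied along any subsequence, therefore forces $P(T)\to0$.

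With probability $1-o(1)$, the planted key thus has score at most $t(q)-1$ and position at least $n^{1-\gamma/4}$. By minimality of $t(q)$, each earlier key independently has score at least $t(q)-1$ with probability greater than $\delta$. All such keys outrank the planted key. By Chebyshev's inequality, there are more than $n^{1-\kappa\alpha-\gamma}$ of them with probability $1-o(1)$.

**Theorem 1(ii).** The proxy $\tilde a$ is the posterior of $\iota$ given the first $d$ coordinates. Calibration follows from the tower property.

For fixed $\epsilon>0$, the planted key's truncated inner product is at least $(1-\epsilon)\rho d$ with probability $1-o(1)$. By Hoeffding's inequality, another key reaches this value with probability at most $e^{-(1-\epsilon)^2\rho^2d/2}$. For small $\epsilon$, Markov's inequality gives

$$\Pr\big(\operatorname{rank}(\iota)>n^{(1-\kappa\alpha)_++\gamma}\big)\to0.$$

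This probability is the expected mass outside that prefix under both $a$ and $\tilde a$. So both give the prefix mass at least $p$ with probability $1-o(1)$. □

**Corollary 1.** The teacher is itself an indexer with $\alpha=1$. Theorem 1 thus gives $N_p(a)=n^{(1-\kappa)_++o(1)}$ with probability $1-o(1)$, and the claims about $n^*$ follow.

For KL, we have $\mathbb E\,\mathrm{KL}(a\|\tilde a)=\mathbb E\log(1/\tilde a_\iota)-\mathbb E\log(1/a_\iota)$. Since $\tilde a_\iota\le1/\operatorname{rank}(\iota)$, Theorem 1(i) gives

$$\mathbb E\log(1/\tilde a_\iota)\ge\big((1-\kappa\alpha)_+-o(1)\big)\log n$$

for every indexer. For the truncated indexer, the left side is the expected entropy of $\tilde a$. For any $B$, this is at most

$$\log(2B)+\Pr(\operatorname{rank}(\iota)>B)\log n.$$

The rank bound in the proof of Theorem 1(ii) makes this match the lower bound. The case $\alpha=1$ evaluates the teacher's term, and subtraction completes the proof. □
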